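\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Elementary Proofs of the Limit Laws for\\ Extreme Value Regression Diagnostics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uncertainty bounds in the standardised tail plot of Mackay, Richards and Jonathan rest on one theorem: $n$ times the $k$-th smallest of $n$ independent uniform variables converges in distribution to a gamma variable with shape $k$. The usual proofs either compute the limits of binomial terms, or combine a representation of the order statistics with further limit theorems. We give a proof that does neither. The inequality $1-x\le e^{-x}$ puts the exact density and the gamma density under a \textit{common envelope} of area $(1-k/n)^{-k}$. The theorem follows at once, in total variation and with an explicit error bound. We also give a short proof of the same authors' limit law for the mean absolute deviation of exponential order statistics. It uses no empirical process theory, and it reduces the calculation of the limiting variance to the integral of one rational function.
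\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction} \label{sec:intro}
An extreme value regression model assigns an exceedance probability to each observation in a hold-out sample. If the model is correct, these probabilities are independent and uniform, and the smallest of them describe the fit in the upper tail. \citet{mackay2026} use this to compare fit across regions of a covariate domain that hold different numbers of observations. The comparison is justified by their main theorem (Theorem~3.1 there and here), which says that the $k$-th smallest probability, multiplied by the sample size, has a gamma limit depending only on $k$. As they point out, this limit is classical.

The main purpose of this paper is to prove that theorem as simply as possible. The idea is that two probability densities lying under one curve of area $1+\varepsilon$ must assign every event the same probability to within $\varepsilon$. For the two densities in the theorem, such a curve can be read directly from their formulas. The only limit left to take is $(1-k/n)^{-k}\to1$, with $k$ fixed.

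The longest argument in \citet{mackay2026} is for their Proposition~4.1, which gives the limit law of their summary statistic, with its mean and variance. We give a simpler proof of this as well, so that the null distribution theory of the standardised tail plot is covered in full. Their Propositions~4.2 and~4.3, on normalised residuals and local alternatives, are not treated. None of the limit laws below is new; the contribution is in the proofs, which use no result from that paper.

Section~\ref{sec:existing} reviews earlier proofs and the sources of the ideas used here. Section~\ref{sec:extreme} states the main theorem and its corollary, and compares the envelope argument with the alternatives. Section~\ref{sec:summary} deals with the summary statistic, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proof}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existing proofs} \label{sec:existing}
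\subsection{Proofs of the gamma limit} \label{sec:classical}
Write $Q_{(1)}\le\cdots\le Q_{(n)}$ for an ordered sample of $n$ independent $\mathrm{U}(0,1)$ variables. There are three standard routes to the limit of $nQ_{(k)}$.

The first works with densities. One proves the two limits
\begin{equation} \label{eq:two_limits}
    \frac{n!}{(n-k)!\,n^k}\to1, \qquad \left(1-\frac an\right)^{n-k}\to e^{-a},
\end{equation}
and passes from pointwise convergence of densities to convergence of probabilities by the lemma of \citet{scheffe1947}. This is the route of \citet{mackay2026}. They obtain the first limit from Stirling's formula, although it can also be read from a product of $k$ factors.

The second route counts the observations below $a/n$ \citep[Section~2.2]{leadbetter1983}:
\begin{equation*}
    \Pr(nQ_{(k)}>a)=\sum_{j=0}^{k-1}\binom nj\left(\frac an\right)^j\left(1-\frac an\right)^{n-j}
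    \to\sum_{j=0}^{k-1}\frac{a^je^{-a}}{j!}=\int_a^\infty\frac{x^{k-1}e^{-x}}{(k-1)!}\dd x.
\end{equation*}
The arrow is the Poisson limit theorem, which amounts to \eqref{eq:two_limits}. The last equality is a separate identity, proved by repeated integration by parts or from the Poisson process.

The third route represents the sample through independent $\mathrm{Exp}(1)$ variables $E_1,E_2,\dots$. One first shows that $Q_{(k)}$ is distributed as $(E_1+\cdots+E_k)/(E_1+\cdots+E_{n+1})$ \citep[see, e.g.,][]{david2003}. One then applies the law of large numbers and Slutsky's theorem, and identifies the law of the numerator. A variant uses the representation of \citet{renyi1953} and a linearisation of the logarithm.

\subsection{Finite sample bounds} \label{sec:finite}
The closest earlier work compares densities by inequalities. Total variation bounds of order $k/n$ are given by \citet[Chapter~5]{reiss1989} for extreme order statistics, and by \citet{diaconis1987} for the first $k$ coordinates of a uniform point in a simplex. Theorem~4(ii) of \citet{dumbgen2021} bounds the distance between the law of $nQ_{(k)}$ and its limit by $k/(2n-k)$. Their method is to find and estimate the maximum of the ratio of the two densities.

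Both ingredients of our argument are familiar. That a one-sided comparison suffices for probability densities underlies Scheff\'e's lemma and the density ratio method. The pointwise estimate we use is essentially the upper half of the textbook two-sided comparison of binomial and Poisson probabilities \citep[problems to Chapter~VI]{feller1968}. Our observation is that this upper half can be integrated exactly over the Poisson parameter, after which neither the lower half nor a maximisation is needed. We do not know of a published proof arranged in this way, although so short an argument may have been noticed before.

\subsection{Limits for integrated deviations} \label{sec:integrated}
For their summary statistic, \citet{mackay2026} cut off the two tails and treat the central ranks using the Bahadur--Kiefer representation and Donsker's theorem. They find the variance from the arcsine formula for absolute moments of a normal pair. This leads to four inner and four outer integrals, which occupy Section~SM5 of their supplement. Closely related limits for $L^1$ Wasserstein distances, with general underlying distributions, are due to \citet{delbarrio1999}; see \citet{lando2026} for versions involving expected order statistics. Those results are based on weak convergence in function spaces.

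Our proof combines several standard devices. \citet{renyi1953} used his representation to reduce limit theorems for order statistics to sums of independent variables; \citet{mackay2026} use it for their tail bound. That finite-dimensional convergence and a moment bound suffice for integral functionals is a known principle \citep{cremers1986}, and we verify the case we need directly. The time change from a Brownian bridge to Brownian motion is that of \citet{doob1949}. Computing moments of Brownian integrals by Laplace transformation in time, or equivalently by sampling at exponential times, goes back to \citet{kac1949}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sampling distributions at a fixed rank} \label{sec:extreme}
\subsection{Outline}
Let $G_k$ be a gamma variable with shape $k$ and unit scale, with density
\begin{equation*}
    g(a)=\frac{a^{k-1}e^{-a}}{(k-1)!}, \quad a>0.
\end{equation*}
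For $n>k$, we slow the exponential decay slightly, without renormalising, to obtain the \textit{common envelope}
\begin{equation} \label{eq:envelope}
    h(a)=\frac{a^{k-1}e^{-(1-k/n)a}}{(k-1)!}, \quad a>0.
\end{equation}
This function lies above both $g$ and the density of $nQ_{(k)}$. The amount by which its area exceeds one is the error bound in the theorem below.

\subsection{Asymptotic sampling distributions}
\begin{theorem} \label{thm:main}
For all integers $1\le k<n$ and all Borel sets $A\subseteq(0,\infty)$,
\begin{equation} \label{eq:main}
    \left|\Pr(nQ_{(k)}\in A)-\Pr(G_k\in A)\right|\le\left(1-\frac kn\right)^{-k}-1.
\end{equation}
In particular, for each fixed $k$, $nQ_{(k)}$ converges in distribution to $G_k$ as $n\to\infty$.
\end{theorem}

The last sentence is Theorem~3.1 of \citet{mackay2026}. Their plots are drawn on the exponential scale, so put $Z_{(k)}=-\log Q_{(k)}$. Then $Z_{(1)}\ge\cdots\ge Z_{(n)}$ is an ordered $\mathrm{Exp}(1)$ sample. Write $z_k=\E[Z_{(k)}]$, let $H_j=\sum_{i=1}^j1/i$ with $H_0=0$, and let $\gamma=\lim_{n\to\infty}(H_n-\log n)$.

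\begin{corollary} \label{cor:residual}
Fix $k$ and put $\mu_k=\gamma-H_{k-1}$. As $n\to\infty$, the residual $D_k=z_k-Z_{(k)}$ converges in distribution to $\mu_k+\log G_k$, which has density
\begin{equation*}
    \frac{1}{(k-1)!}\exp\left[k(x-\mu_k)-e^{x-\mu_k}\right], \quad x\in\RR.
\end{equation*}
\end{corollary}

These results are proved in Appendices~\ref{app:main} and~\ref{app:residual}.

\subsection{Comparison with existing proofs}
Table~\ref{tab:compare} lists what each proof needs. The binomial and exponential arguments are also brief on the page, provided that the results in the last column are quoted. The envelope argument is a few lines long with its starting formula derived and no theorem quoted. It does not even use the limit $(1-a/n)^n\to e^{-a}$, and it needs no separate step to recognise the limit law as gamma. This is the sense in which it is simpler.

\begin{table}[ht]
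\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.18\textwidth}p{0.25\textwidth}p{0.47\textwidth}}
\hline
Proof & Starting point & Further ingredients\\
\hline
Density limit & Beta density & The limits \eqref{eq:two_limits}; Scheff\'e's lemma\\
Binomial count & Binomial sum & Poisson limit theorem; Poisson--gamma identity\\
Exponential sums & Representation of uniform order statistics & Law of large numbers; Slutsky's theorem; law of a sum of exponentials\\
Density ratio & Beta density & Maximisation of the ratio; estimate of the maximum\\
Common envelope & Beta density & $\binom{n-1}{k-1}\le n^{k-1}/(k-1)!$ and $1-x\le e^{-x}$\\
\hline
\end{tabular}
\caption{Ingredients of five proofs of the gamma limit.}
\label{tab:compare}
\end{table}

The conclusion is also stronger than convergence in distribution at a fixed rank. By Bernoulli's inequality, the right side of \eqref{eq:main} is at most $k^2/(n-k^2)$ when $n>k^2$, so the total variation distance tends to zero whenever $k=o(\sqrt n)$. The dependence on $k$ is not sharp, and the bound of \citet{dumbgen2021} is preferable for numerical work.

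%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summarising residuals over all ranks} \label{sec:summary}
\subsection{Outline}
The mean absolute deviation of the exponential order statistics (EMAD) is defined by \citet{mackay2026} as
\begin{equation*}
    S_n=\frac1{\sqrt n}\sum_{k=1}^n\left|Z_{(k)}-z_k\right|.
\end{equation*}
As a function of rank, $Z_{(k)}-z_k$ has independent increments. The ordinary central limit theorem therefore handles any finite grid of relative ranks $k/n$. An exact variance formula controls the error from rounding to the grid, including in the tails.

The limit can be written as the integral of the absolute value of a Brownian motion against the weight $(1+t)^{-2}$. This weight is a mixture of exponential densities, and Brownian motion at an independent exponential time has a Laplace distribution. The second moment can therefore be computed from Laplace variables, for which the required absolute moment is a rational function.

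\subsection{MAD of exponential order statistics}
\begin{proposition}[Asymptotic distribution of EMAD] \label{prop:EMAD}
Let $B$ be a standard Brownian bridge on $[0,1]$. As $n\to\infty$,
\begin{equation*}
    S_n\xrightarrow{\;d\;}S=\int_0^1\frac{|B(u)|}{u}\dd u.
\end{equation*}
Moreover, $\E[S]=\sqrt{\pi/2}$ and $\Var(S)=4\log2-1-\pi/2$.
\end{proposition}

This is Proposition~4.1 of \citet{mackay2026}. It is proved in Appendix~\ref{app:EMAD}, using two short lemmas from Appendix~\ref{app:prelim}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions} \label{sec:conclusion}
The gamma limit behind the standardised tail plot follows from one upper bound on a density, together with the fact that densities integrate to one. The argument needs no limit theorem, and it gives an error bound for every sample size $n>k$. The limit law of the EMAD statistic needs only the finite-dimensional central limit theorem, and its variance comes from one rational integral. As in \citet{mackay2026}, the results concern independent uniform exceedance probabilities. They do not cover diagnostics computed on the data used to fit the model.

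%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs} \label{app:proof}
\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}
\begin{proof}
An observation at $q$ has rank $k$ when exactly $k-1$ of the other $n-1$ fall below $q$. Summing over the $n$ observations shows that $Q_{(k)}$ has density $n\binom{n-1}{k-1}q^{k-1}(1-q)^{n-k}$ on $(0,1)$. So the density $f$ of $nQ_{(k)}$ vanishes for $a\ge n$, and for $0<a<n$,
\begin{equation*}
    f(a)=\binom{n-1}{k-1}\left(\frac an\right)^{k-1}\left(1-\frac an\right)^{n-k}
    \le\frac{a^{k-1}}{(k-1)!}\,e^{-(1-k/n)a}=h(a),
\end{equation*}
because $\binom{n-1}{k-1}\le n^{k-1}/(k-1)!$ and $1-x\le e^{-x}$. Clearly $g\le h$ as well, and rescaling $a$ gives $\int_0^\infty h=(1-k/n)^{-k}$. Hence
\begin{equation*}
    \int_A(f-g)\le\int_A(h-g)\le\int_0^\infty(h-g)=\left(1-\frac kn\right)^{-k}-1.
\end{equation*}
The same holds with $f$ and $g$ interchanged, which proves \eqref{eq:main}. For fixed $k$, the bound tends to zero.
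\end{proof}

\subsection{Proof of Corollary \ref{cor:residual}} \label{app:residual}
\begin{proof}
Taking expectations in Lemma~\ref{lem:renyi} below gives $z_k=H_n-H_{k-1}$. Therefore
\begin{equation*}
    D_k=\log(nQ_{(k)})+\mu_{k,n}, \qquad \mu_{k,n}=H_n-\log n-H_{k-1}\to\mu_k.
\end{equation*}
By \eqref{eq:main}, $\Pr(D_k\le x)$ differs by $o(1)$ from $\Pr(G_k\le e^{x-\mu_{k,n}})$, which tends to $\Pr(G_k\le e^{x-\mu_k})$. Differentiating this limit in $x$ gives the stated density.
\end{proof}

\subsection{Preliminaries for Section \ref{sec:summary}} \label{app:prelim}
The first lemma is due to \citet{renyi1953}; we include its standard proof.

\begin{lemma}[R\'enyi's representation] \label{lem:renyi}
There are independent $\mathrm{Exp}(1)$ variables $E_1,\dots,E_n$ such that $Z_{(k)}=\sum_{j=k}^nE_j/j$ for all $k=1,\dots,n$.
\end{lemma}
\begin{proof}
The ordered sample has density $n!\exp(-\sum_jy_j)$ on $y_1>\cdots>y_n>0$. With $y_{n+1}=0$, the linear map $e_j=j(y_j-y_{j+1})$ takes this region onto $(0,\infty)^n$, has determinant $n!$, and satisfies $\sum_je_j=\sum_jy_j$. The image of the sample therefore has density $\exp(-\sum_je_j)$.
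\end{proof}

\begin{lemma}[Brownian motion at exponential times] \label{lem:laplace}
Let $W$ be a standard Brownian motion and let $\lambda,r>0$. Let $\tau_1$ and $\tau_2$ be exponential variables with rates $\lambda$ and $\lambda r^2$, independent of each other and of $W$. Then
\begin{equation*}
    \E\left|W(\tau_1)\,W(\tau_1+\tau_2)\right|=\frac1\lambda\left(1+\frac1{2r(1+r)^2}\right).
\end{equation*}
\end{lemma}
\begin{proof}
Put $L_1=W(\tau_1)$, $L_2=W(\tau_1+\tau_2)-W(\tau_1)$, $a=\sqrt{2\lambda}$ and $b=ra$. Conditioning on the times gives
\begin{equation*}
    \E\left[e^{i\theta_1L_1+i\theta_2L_2}\right]=\E\left[e^{-(\theta_1^2\tau_1+\theta_2^2\tau_2)/2}\right]=\frac{a^2}{a^2+\theta_1^2}\cdot\frac{b^2}{b^2+\theta_2^2}.
\end{equation*}
So $L_1$ and $L_2$ are independent, with Laplace densities $\frac a2e^{-a|x|}$ and $\frac b2e^{-b|x|}$. By the symmetry of $L_2$, for $x\in\RR$,
\begin{equation*}
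    \E|x+L_2|=|x|+2\,\E\left[(L_2-|x|)_+\right]=|x|+e^{-b|x|}/b.
\end{equation*}
Since $|L_1|$ is exponential with rate $a$,
\begin{equation*}
    \E|L_1(L_1+L_2)|=\int_0^\infty x\left(x+\frac{e^{-bx}}b\right)ae^{-ax}\dd x=\frac2{a^2}+\frac a{b(a+b)^2}.
\end{equation*}
Substituting for $a$ and $b$ gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{prop:EMAD}} \label{app:EMAD}
\begin{proof}
For $0<u\le1$, define
\begin{equation*}
    X_n(u)=\sqrt n\sum_{j=\lceil nu\rceil}^n\frac{E_j-1}j, \qquad X(u)=\frac{B(u)}u.
\end{equation*}
Then $S=\int_0^1|X(u)|\dd u$ and, by Lemma~\ref{lem:renyi}, $S_n=\int_0^1|X_n(u)|\dd u$. Both processes have mean zero. Their covariances at $u\le u'$ are $v_n(u')$ and $v(u')$ respectively, where
\begin{equation*}
    v_n(u)=n\sum_{j=\lceil nu\rceil}^n\frac1{j^2}, \qquad v(u)=\frac1u-1=\int_u^1\frac{\mathrm{d}x}{x^2}.
\end{equation*}
As a Riemann sum, $v_n(u)\to v(u)$. Also $v_n(u)\le2/u$, since $j^{-2}\le2/j-2/(j+1)$. As $X(u)$ is normal,
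\begin{equation*}
    \E[S]=\sqrt{\frac2\pi}\int_0^1\sqrt{\frac{1-u}u}\dd u=\sqrt{\frac\pi2},
\end{equation*}
and in particular $S$ is finite almost surely.

\medskip
\noindent\textit{Convergence.}
Fix $m\ge1$. Replacing $u$ by $u_m=\lceil mu\rceil/m$ in the two integrands gives
\begin{equation*}
    S_n^{(m)}=\frac1m\sum_{i=1}^m|X_n(i/m)|, \qquad S^{(m)}=\frac1m\sum_{i=1}^m|X(i/m)|.
\end{equation*}
A fixed linear combination of the $X_n(i/m)$ has the form $\sum_jc_{n,j}(E_j-1)$. Only indices $j\ge n/m$ occur, so $\max_j|c_{n,j}|=O(n^{-1/2})$ and $\sum_j|c_{n,j}|^3\to0$. Its variance tends to that of the same combination of the $X(i/m)$. By Lyapunov's central limit theorem (or Chebyshev's inequality, if that variance is zero), it converges in distribution to that combination. The Cram\'er--Wold device and continuous mapping then give $S_n^{(m)}\xrightarrow{\;d\;}S^{(m)}$.

The covariance formula gives $\E[(X_n(u)-X_n(u_m))^2]=v_n(u)-v_n(u_m)$, and likewise for $X$. Hence, by the Cauchy--Schwarz inequality,
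\begin{align*}
    \E\big|S-S^{(m)}\big|&\le\int_0^1\sqrt{v(u)-v(u_m)}\dd u=:\delta_m,\\
    \E\big|S_n-S_n^{(m)}\big|&\le\int_0^1\sqrt{v_n(u)-v_n(u_m)}\dd u.
\end{align*}
Both integrands are at most $\sqrt{2/u}$. By dominated convergence, the second integral tends to $\delta_m$ as $n\to\infty$, and $\delta_m\to0$ as $m\to\infty$. Thus, for every bounded $1$-Lipschitz function $\varphi$ and every $m$,
\begin{equation*}
    \limsup_{n\to\infty}\left|\E[\varphi(S_n)]-\E[\varphi(S)]\right|\le2\delta_m.
\end{equation*}
Letting $m\to\infty$ proves that $S_n\xrightarrow{\;d\;}S$.

\medskip
\noindent\textit{Variance.}
The continuous Gaussian process $W(t)=X(1/(1+t))$, $t\ge0$, has mean zero and covariance $\min(s,t)$, so it is a standard Brownian motion. We have $S=\int_0^\infty|W(t)|(1+t)^{-2}\dd t$, and therefore
\begin{equation} \label{eq:second_moment}
    \E[S^2]=2\int_0^\infty\!\!\int_0^\infty\frac{\E|W(s)W(s+t)|}{(1+s)^2(1+s+t)^2}\dd s\dd t.
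\end{equation}
Apply $x^{-2}=\int_0^\infty\alpha e^{-\alpha x}\dd\alpha$ to each factor of the weight. Then substitute $\alpha=\lambda(1-r^2)$ and $\beta=\lambda r^2$, with Jacobian $2\lambda r$:
\begin{align*}
    \frac1{(1+s)^2(1+s+t)^2}
    &=\int_0^\infty\!\!\int_0^\infty\alpha\beta\,e^{-\alpha(1+s)-\beta(1+s+t)}\dd\alpha\dd\beta\\
    &=\int_0^1\!\!\int_0^\infty2r(1-r^2)\,\lambda e^{-\lambda}\left[\lambda e^{-\lambda s}\cdot\lambda r^2e^{-\lambda r^2t}\right]\dd\lambda\dd r.
\end{align*}
The bracket is the joint density of $(\tau_1,\tau_2)$ in Lemma~\ref{lem:laplace}. All terms are non-negative, so we may insert this in \eqref{eq:second_moment} and integrate over $(s,t)$ first. The lemma and $\int_0^\infty e^{-\lambda}\dd\lambda=1$ give
\begin{equation*}
    \E[S^2]=2\int_0^1\left(2r(1-r^2)+\frac{1-r}{1+r}\right)\dd r=2\left(\frac12+2\log2-1\right)=4\log2-1.
\end{equation*}
Subtracting $(\E[S])^2=\pi/2$ completes the proof.
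\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
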